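# Mirror Symmetry Breaking in Optimal Remote Estimation of Self-Propelled Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-propelled particle that turns left and right with equal probability is tracked over a costly link, in the framework of Park and Martins. We ask whether a jointly optimal estimator can stay aligned with the last reported heading while it hears nothing. We show that it cannot in three asymptotic regimes, each of which allows unimodal turning angles.

First, take Weibull speeds of shape below $1/4$, an even turning density with mean cosine in $(0,0.99]$, a long horizon $N$, and transmission cost $N^5$. Every optimal heading estimate then makes a gradual U-turn, to the left or to the right, along an explicit curve. Second, take a slow particle with nearly uniform turning and a cost just below $8$. Symmetry fails for every speed law with a finite, nonzero fourth moment and every $N\ge3$. Third, take the model fitted by Park and Martins to an African buffalo, with cost $10$ at the end of a long outage. The optimal final heading estimate is asymptotically perpendicular to the last reported heading. The savings in cost are small in all three regimes.

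## I. Introduction

Identify the plane with $\mathbb C$ and let $\mathbb T$ be the unit circle. A self-propelled particle (SPP) has a state $x_j=(p_j,u_j)\in\mathbb C\times\mathbb T$, made of a location and a heading. Given random speeds $v_j$ and turning angles $\phi_j$, it moves by
$$u_j=u_{j-1}e^{i\phi_j},\qquad p_j=p_{j-1}+v_ju_j,\qquad x_0=(0,1).\tag{1}$$

Park and Martins [1] studied remote estimation of this process. A sensing unit sees $x_j$ and may send it at a price $c_j>0$. We write $R_j=1$ if it does and $R_j=0$ if it does not. An estimator forms $\hat x_j=(\hat p_j,\hat u_j)$ from the messages and the silences. The two are designed together to minimize
$$\sum_{j=1}^N\mathbb E\big[d^2(x_j,\hat x_j)+c_jR_j\big],\qquad d^2(x,\hat x)=|p-\hat p|^2+2|u-\hat u|^2.\tag{2}$$
Here $d$ is the Frobenius metric of [1] in complex notation.

That work treats the existence and computation of solutions, but not their shape. Suppose that left and right turns are equally likely, and that small turns are more likely than large ones. The problem is then invariant under reflection in the real axis, and silence appears to favor neither side. *Should the estimator keep to the axis until it receives a message?*

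### A. Outline of Main Results

For one step the answer is yes. For longer horizons we prove the following about *every* jointly optimal solution.

1. **A U-turn** (Theorem III.4). Let the speeds be Weibull with shape $a<1/4$, let $0<\mathbb E\cos\phi\le0.99$, and let $c_j\equiv N^5$. As $N\to\infty$, the estimated heading angle first stays near $0$ and then follows $\pm2\arctan\sinh t$. The time scale is explicit and has order $N^{1/2-2a}$.

2. **Failure for every speed law** (Theorem III.8 and Proposition III.10). Fix $N\ge3$ and a speed law with $0<\mathbb Ev^4<\infty$. Take a constant cost close to $8$ from below, then scale the speeds down, and then take the turning density close to uniform. No optimal estimator is symmetric. Over long horizons, the heading estimate circles at an explicit rate if $\mathbb Ev^3>2\,\mathbb Ev\,\mathbb Ev^2$. Under the reverse strict inequality, it divides its time between two directions.

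3. **A right angle** (Theorem IV.1 and Corollary IV.2). Let the speeds have a density and all moments, and let transmission be prohibitively expensive before time $N$. The sign of an explicit quantity, when nonzero, decides whether the final heading estimate becomes parallel or perpendicular to the axis as $N\to\infty$. It becomes perpendicular for the buffalo model of [1] with $c_N=10$.

These results concern the structure of optimal solutions, and we claim no sizable saving in cost.

### B. Paper Organization

Section II states the question precisely and reviews earlier work. Section III treats constant communication costs. Section IV treats outages and the buffalo model. The longer proofs are collected in the Appendix.

## II. Problem Formulation

### A. Notation and Terminology

- We write $\langle z,w\rangle=\operatorname{Re}(z\bar w)$ and $t^+=\max\{t,0\}$.
- $\mathbb E_j$ is expectation given the history up to time $j$.
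- $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.
- An even density on $[-\pi,\pi]$ is *unimodal* if it is nonincreasing in $|\phi|$.

### B. Problem Description

The following assumption is in force throughout.

**Assumption II.1.** The variables $v_1,\phi_1,v_2,\phi_2,\dots$ are independent. The $v_j\ge0$ have a common law with $0<\mathbb Ev^4<\infty$. The $\phi_j$ have a common even density on $[-\pi,\pi]$.

Put
$$m_k=\mathbb Ev^k,\quad \sigma^2=m_2-m_1^2,\quad \rho_k=\mathbb E\cos k\phi,\quad \rho=\rho_1,\quad L=\frac{m_1}{1-\rho},\quad \ell=\rho L.$$
Then $|\rho_k|<1$ for $k\neq0$, and $\mathbb Ep_j=\ell(1-\rho^j)$. The centered wrapped Cauchy law used in [1] is unimodal and has $\rho_k=\rho^{|k|}$.

We use the decomposition into stopping problems from [1]. Let $J_k$ be the optimal cost over times $k,\dots,N$ when $x_{k-1}$ is known, with $J_{N+1}=0$. It does not depend on $x_{k-1}$, because (1) and $d$ are invariant under rigid motions. Put $c_j'=c_j+J_{j+1}$ and $c'_{N+1}=0$. For deterministic estimates $\hat x=(\hat x_1,\dots,\hat x_N)$, define
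$$\mathcal G(\hat x)=\min_\tau\mathbb E\Big[\sum_{j<\tau}d^2(x_j,\hat x_j)+c'_\tau\Big],\tag{3}$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,N+1\}$.

Since a transmission restarts the problem, $J_1=\inf\mathcal G$. The estimates that a jointly optimal solution uses before its first transmission minimize $\mathcal G$, and every minimizer arises in this way.

**Definition II.2.** Estimates $\hat x$ are *optimal* if they minimize $\mathcal G$. They are *symmetric* if $\hat p_j\in\mathbb R$ and $\hat u_j\in\{-1,1\}$ for all $j$.

A symmetric estimator may use the information in silence. It may move back and forth along the axis and may reverse its heading.

**Problem II.3.** Decide whether symmetric optimal estimates exist. When they do not, describe the optimal estimates.

### C. Brief Survey of Related Work

Hajek, Mitzel and Yang [2] used rearrangement to prove the optimality of distance-threshold policies for symmetric random walks in a paging problem. Lipsa and Martins [3] proved the corresponding result for remote estimation of scalar Gauss–Markov sources. Nayyar et al. [4] covered discrete symmetric unimodal walks, as well as isotropic Gaussian sources with scaled orthogonal dynamics. In these settings symmetry costs nothing.

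The closest earlier work is that of Molin and Hirche [5]. They obtained the symmetric solution for scalar linear sources with symmetric unimodal noise. They also showed numerically that asymmetric solutions do better for bimodal noise, already in one step. Algorithms that exploit silence for more general sources appear in [6], [7]. We know of no earlier answer to Problem II.3.

Our results differ from this literature in two respects.

1. Symmetry is lost even for unimodal turning angles, and in that case the loss requires more than one step.
2. We obtain explicit limits of all global optimizers of a nonlinear problem.

The proofs borrow three classical ideas. These are the single big jump principle [8], the Modica–Mortola argument for transition profiles [9], and the spectral method for Markov chains [10].

## III. Optimal Estimates under a Constant Communication Cost

### A. Definitions and Preliminary Results

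In this subsection the costs $c_j$ are arbitrary. Put $G_k=c_k'-J_k$. Dynamic programming in (3) gives $\mathcal G=c_1'-\mathbb EV_1$, where $V_{N+1}=0$ and
$$V_j=\big(c_j-d^2(x_j,\hat x_j)-G_{j+1}+\mathbb E_jV_{j+1}\big)^+.\tag{4}$$
No continuation costs less than $J_{j+1}$. Hence
$$\mathbb E_jV_{j+1}\le G_{j+1},\qquad 0\le V_j\le\big(c_j-d^2(x_j,\hat x_j)\big)^+.\tag{5}$$

The existence theorem of [1] assumes that one step reaches every nonempty open set with positive probability. Under (1), one step stays on a two-dimensional surface, so we give a separate argument.

**Proposition III.1.** The function $\mathcal G$ extends continuously to the compact space $((\mathbb C\cup\{\infty\})\times\mathbb T)^N$, and it has a minimizer with finite entries.

*Proof.* Set $V_j=0$ when $\hat p_j=\infty$. Continuity follows from (5), bounded convergence and backward induction. The right side of (4) is nonnegative and monotone in $V_{j+1}$. Thus replacing the infinite entries of a minimizer by $0$ decreases no $V_j$. ∎

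**Proposition III.2.** If $N=1$ and the turning density is unimodal, a symmetric optimal estimate exists.

*Proof.* We maximize
$$\mathbb E\big(c_1-4-v^2-|\hat p|^2+\langle e^{i\phi},2v\hat p+4\hat u\rangle\big)^+.$$
Given $v$, this has the form $\mathbb E(k+r\cos(\phi-\beta))^+$ with $r\ge0$. By unimodality it is largest at $\beta=0$. There it is convex in $r$, and it is at least $k^+$ by Jensen's inequality, since $\rho\ge0$. It is therefore nondecreasing in $r$. So $(|\hat p|,1)$ does at least as well as $(\hat p,\hat u)$. ∎

Next, define
$$y_j=p_j+\ell(u_j-1),\qquad z_j=\bar u_j(p_{j-1}-\ell),$$
$$\Lambda=\frac{\rho}{1-\rho}\Big[\mathbb E(v-m_1)^3+\sigma^2L-(1-\rho^2)L^3\Big].\tag{6}$$
The constant $\Lambda$ measures a trace of the initial heading that never decays.

**Lemma III.3.** We have $\mathbb E|z_j|^4=O(j^2)$. Moreover, there is $r<1$ such that, for $k,l\ge0$ with $k+l\le3$,
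$$\mathbb E[u_jz_j^k\bar z_j^{\,l}]=\Lambda\,\mathbf 1_{\{(k,l)=(2,1)\}}+O(r^j).$$

Appendix A contains the proof.

### B. A U-Turn for Heavy-Tailed Speeds

**Theorem III.4.** Let $\mathbb P(v>t)=\bar F(t)=e^{-(t/s)^a}$ with $s>0$ and $0<a<1/4$. Suppose that $\rho>0$ and $\Lambda>0$, and let $c_j\equiv c=N^5$. Define
$$j_0=\Big\lceil\frac{s^{-a}N^{2a}}{\log(1/\rho)}\Big\rceil,\qquad M=\frac{4s^a}{a}\sqrt{\frac{\rho}{\Lambda(1-\rho)^3}}\;N^{1/2-2a},\qquad\Theta(t)=2\arctan\sinh t.$$
For every $t_0>0$, uniformly over optimal estimates as $N\to\infty$,
$$\max_{j\le N}|\hat p_j-\mathbb Ep_j|\to0,\qquad \min_{\pm}\max_{j\le j_0+t_0M}\Big|\hat u_j-e^{\pm i\Theta((j-j_0)^+/M)}\Big|\to0.$$
In particular, no optimal estimates are symmetric when $N$ is large.

**Remark III.5.** The condition $\Lambda>0$ holds whenever $a<1/4$ and $0<\rho\le0.99$. Indeed, $m_k=s^k\Gamma(1+k/a)$. By log-convexity of $\Gamma$, the ratios $m_3/(m_1m_2)$ and $m_2/m_1^2$ decrease in $a$. They equal $495$ and $70$ at $a=1/4$. Hence $\mathbb E(v-m_1)^3\ge492\cdot70\,m_1^3$, while $(1-\rho^2)L^3\le19900\,m_1^3$.

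The proof rests on two lemmas, which use the notation
$$b=N^2,\qquad P=\bar F(b),\qquad \kappa=as^{-a}b^{a-1},\qquad K=\lfloor N^{1-3a/2}\rfloor,$$
$$b_j=\sqrt{c/(N-j+1)},\qquad P_j=\bar F(b_j)\le P,\qquad U_j=\sum_{k=j}^N\rho^{k-j}\hat u_k.$$
We call a quantity *negligible* if it is $P\cdot O(N^{-\infty})$.

**Lemma III.6.** In the setting of Theorem III.4, optimal estimates satisfy $\hat p_j=\mathbb Ep_j+O(N^{-\infty})$. Their headings minimize
$$2\sum_{j=1}^N\rho^j|\hat u_j-1|^2-\sum_{j=1}^K\Phi_j(U_j)\tag{7}$$
over $\mathbb T^N$, up to a negligible error. Here the $\Phi_j$ are functions on $\{|U|\le1/(1-\rho)\}$ with Lipschitz constants $O(P)$.

**Lemma III.7.** Uniformly in $U$ and in $j_0/2\le j\le K$,
$$\Phi_j(U)=\Phi_j(0)+w_j\frac{2P\kappa}{Nb}|U|^2-w_j'\frac{P\kappa^3\Lambda}{4}\operatorname{Re}U+O(P\kappa^2N^{-5/2}).\tag{8}$$
The real weights $w_j,w_j'$ do not depend on $U$, and both equal $(1+o(1))P_j/P$.

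Both lemmas are proved in Appendix B. They separate three effects.

- The first sum in (7) holds the heading estimate forward, with a force that decays geometrically.
- The linear term in (8) pulls it backward. Particles that transmit tend to point forward, so silent ones tend to point backward.
- The quadratic term in (8) rewards agreement between nearby heading estimates.

A symmetric estimator can reverse only abruptly, which the third effect penalizes.

*Proof of Theorem III.4.* The assertion on $\hat p_j$ is part of Lemma III.6. Put
$$W_j=(1-\rho)U_j,\qquad D_j=1-|W_j|^2\ge0,\qquad\gamma=(1-\rho)^2/\rho.$$
Also put $k_N=\lceil\log^2N\rceil$ and $j_1=j_0-2k_N$.

*Step 1: reduction to an energy.* Comparing (7) with its value at $\hat u\equiv1$ gives $\sum_j\rho^j|\hat u_j-1|^2=O(NP)$. Since $\rho P<\rho^{j_0}\le P$, we get $\hat u_j=1+O(N^{-\infty})$ for $j\le j_0-k_N$. Therefore
$$W_j=1+O(N^{-\infty})\qquad(j\le j_1).\tag{9}$$

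Consider the competitor
$$\tilde u_j=\exp\big(i\Theta((j-j_0-k_N)^+/M)\big).$$
It also satisfies (9), and its first sum in (7) is negligible. The terms $\Phi_j$ with $j<j_1$ differ negligibly between $\hat u$ and $\tilde u$.

Insert (8) into (7) and divide by $2P\kappa/(Nb(1-\rho)^2\gamma M)$. The errors from (8) then add up to
$$O(KM\kappa\sqrt N)=O(N^{-3a/2}).$$
Since $M^2=16\rho/(\kappa^2Nb\Lambda(1-\rho)^3)$, we obtain $\mathcal E(\hat u)\le\mathcal E(\tilde u)+o(1)$, where
$$\mathcal E=\sum_{j=j_1}^K\Big[w_j\gamma MD_j+\frac{2w_j'}{M}(1+\operatorname{Re}W_j)\Big].$$
All terms are nonnegative, and $w_j,w_j'\le1+o(1)$. For $j\le j_0+t_0M$ the weights tend to $1$ uniformly, because $\log(P/P_j)=O(jN^{2a-1})\to0$.

The recursion $W_j=(1-\rho)\hat u_j+\rho W_{j+1}$ gives
$$W_j-W_{j+1}=(1-\rho)(\hat u_j-W_{j+1}),\qquad D_j-\rho D_{j+1}=\frac{\rho}{1-\rho}|W_j-W_{j+1}|^2.\tag{10}$$
Summing the second identity yields
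$$\sum_{j=j_1}^k|W_j-W_{j+1}|^2=\gamma\sum_{j=j_1}^kD_j+(1-\rho)(D_{j_1}-D_{k+1}).\tag{11}$$

*Step 2: upper bound.* We have $\Theta'=2\operatorname{sech}t=2\cos(\Theta/2)$. For the competitor and $j\le K+1$, it follows that
$$W_j=\tilde u_j+O\big(M^{-1}e^{-(j-j_0-k_N)^+/M}\big)+O(N^{-\infty}).$$
In particular $MD_{K+1}\to0$. Up to $O(N^{-\infty})$, the increments of $W$ are averages of those of $\tilde u$. Jensen's inequality and (11) now give
$$\limsup\mathcal E(\tilde u)\le\int_0^\infty\big[\Theta'^2+2(1+\cos\Theta)\big]dt=8.$$

*Step 3: identification of the limit.* For the optimal headings, (9), (11) and Step 2 give
$$M\sum_{j_1\le j\le j_0+t_0M}|W_j-W_{j+1}|^2\le8+o(1)$$
for every $t_0$. By (10), $\hat u_j-W_j=O(M^{-1/2})$ in this range. By Cauchy–Schwarz and $k_N/M\to0$, also $W_j\to1$ uniformly for $j_1\le j\le j_0$.

Interpolate $W_j$ linearly in $t=(j-j_0)/M$. Every subsequence of the interpolants has a further subsequence that converges locally uniformly and weakly in $H^1_{\rm loc}[0,\infty)$. The limit has the form $e^{i\theta(t)}$ with $\theta(0)=0$. Write $Y=\sin(\theta/2)$. Lower semicontinuity, followed by $t_0\to\infty$, gives
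$$8\ge\int_0^\infty\big[\theta'^2+4\cos^2\tfrac\theta2\big]dt=\int_0^\infty\big(|\theta'|-2|\cos\tfrac\theta2|\big)^2dt+8\int_0^\infty|Y'|\,dt.$$

Finiteness of the integral forces $\limsup_{t\to\infty}|Y|=1$, so $\int|Y'|\ge1$. Equality must therefore hold. Hence $Y$ is monotone and $|Y'|=1-Y^2$. Thus $Y=\pm\tanh t$, that is, $\theta=\pm\Theta$. Since the subsequence and the optimal estimates were arbitrary, the theorem follows. ∎

### C. Slow Particles with an Arbitrary Speed Law

Symmetry breaking requires neither heavy tails nor a long horizon. For $\hat u\in\mathbb T^N$, put
$$S_j=\sum_{k\le j}\hat u_k,\qquad T_j=\sum_{k\le j}\hat u_k^2,\qquad \alpha=\frac{2m_1(m_3-2m_1m_2)}{m_2^2},$$
$$H_N(\hat u)=\sum_{j=1}^N(2N-2j+1)\big(|T_j|^2+\alpha|S_j|^2\big).$$
Since $m_1m_3\ge m_2^2$ and $m_1^2\le m_2$, we have $\alpha\ge-2$.

**Theorem III.8.** Fix the law of $v$, a horizon $N\ge3$, and $\eta>0$. Give the particle speeds $sv_j$ and let $c_j\equiv c$. Choose, in this order,

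1. $c<8$ sufficiently close to $8$;
2. $s>0$ sufficiently small;
3. a turning density sufficiently close in $L^1$ to the uniform density.

Then every optimal heading sequence is within $\eta$ of a minimizer of $H_N$, and no optimal estimates are symmetric.

The third condition admits wrapped Cauchy laws with small $\rho$. We derive the theorem from the next two statements, proved in Appendices C and D.

**Lemma III.9.** Let the turning density be uniform, and let $c=4(1-\cos\delta)$ with $0<\delta<\pi$. Put
$$q=\delta/\pi,\qquad \lambda_j=\sum_{k=0}^{N-j}q^k,\qquad\mu=m_1\sin\delta/\delta.$$
Let $\xi_k$ be copies of $ve^{i\psi}-\mu$, with $\psi$ uniform on $[-\delta,\delta]$. Let $\xi'=ve^{\pm i\delta}-\mu$ with a fair sign. All these speeds, angles and signs are independent. As $s\to0$, every limit point of the heading sequences of minimizers of the extended function $\mathcal G$ maximizes
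$$F_\delta(\hat u)=\sum_{j=1}^Nq^{j-1}\lambda_j^2\;\mathbb E\Big|\sum_{k<j}\hat u_k\xi_k+\hat u_j\xi'\Big|^4.$$

**Proposition III.10.** Let $\hat u$ minimize $H_N$, where $N\ge3$.

(a) The numbers $\hat u_j^2$ are not all equal.

(b) If $\alpha>0$, let $\omega\in(\pi/2,\pi)$ solve $\cos\omega+\alpha(1+\cos\omega)^2=0$. As $N\to\infty$,
$$\frac1N\sum_{j=2}^{N-1}|\hat u_{j+1}-2\cos\omega\,\hat u_j+\hat u_{j-1}|^2\to0.$$

(c) If $\alpha<0$, let $\beta\in[\pi/6,\pi/4)$ solve $\cos2\beta=-\alpha/4$. As $N\to\infty$, the empirical distribution of the $\hat u_j$ converges, up to rotation, to the uniform distribution on $\{e^{i\beta},e^{-i\beta}\}$.

Two unit vectors with sum $2\cos\omega\ne0$ must be $e^{i\omega}$ and $e^{-i\omega}$. So (b) says that, on most windows of any fixed length, the heading estimate turns steadily by nearly $\omega$ per step. For exponential speeds, $\cos\omega=(\sqrt5-3)/2$, which gives about $112^\circ$ per step. For constant speed, (c) gives two directions $60^\circ$ apart.

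*Proof of Theorem III.8.* We have $\mathbb E\xi_k=0$, and all mixed moments of $\xi=\xi_1$ and of $\xi'$ are real. Up to a constant, the $j$th expectation in $F_\delta$ therefore equals
$$(\mathbb E\xi^2)^2|T_{j-1}|^2+2\,\mathbb E\xi^2\,\mathbb E\xi'^2\langle T_{j-1},\hat u_j^2\rangle+4\,\mathbb E[\xi^2\bar\xi]\,\mathbb E\xi'\,\langle S_{j-1},\hat u_j\rangle.$$

Let $\delta\to\pi$ and put $r=\sin\delta/\delta\to0$. Then $q\to1$, $\lambda_j\to N-j+1$, and
$$\mathbb E\xi^2=-m_2r+O(r^2),\qquad \mathbb E[\xi^2\bar\xi]=(m_3-2m_1m_2)r+O(r^2),$$
$$\mathbb E\xi'\to-m_1,\qquad\mathbb E\xi'^2\to m_2.$$
Use $2\langle S_{j-1},\hat u_j\rangle=|S_j|^2-|S_{j-1}|^2-1$ and its analogue for $T_j$, and sum by parts. This shows that $F_\delta/r$, less a constant, tends uniformly to $-m_2^2H_N$. Together with Lemma III.9, this proves the first assertion for uniform turning.

Since $0\le V_j\le c$, induction in (4) shows that $\mathbb EV_1$ is continuous in the turning density for the $L^1$ norm, uniformly in the estimates. The compactness in Proposition III.1 extends the assertion to nearby densities.

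Finally, by Proposition III.10(a), the minimizers of $H_N$ lie at positive distance from $\{-1,1\}^N$. Taking $\eta$ below this distance excludes symmetric estimates. ∎

## IV. Application to Tracking of Animal Movements

Suppose that an animal-borne device is out of contact until time $N$. We model this by prohibitive costs $c_1,\dots,c_{N-1}$ and an ordinary cost $c_N=c$.

Let $\varphi_k$ be the mean of $\cos k\theta$ under the density on $[-\pi,\pi]$ proportional to $((c-4+4\cos\theta)^+)^2$. Define
$$\Xi=\frac{m_2+2m_1\ell}{1-\rho_2},\qquad A=\rho_2\Xi-\ell^2,\qquad B=\varphi_2\Xi-\varphi_1^2L^2.$$

**Theorem IV.1.** Suppose that $v$ has a density and finite moments of all orders. Fix $c>0$ with $AB\ne0$, and fix $\eta>0$. For every sufficiently large $N$ there is a finite $C_N$ with the following property. If $c_N=c$ and $c_j\ge C_N$ for all $j<N$, then all optimal estimates satisfy
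$$|\hat u_N^2-\operatorname{sign}(AB)|<\eta.$$

Appendix E contains the proof.

**Corollary IV.2.** Let the speeds be Weibull with shape at least $1$, let the turning law be wrapped Cauchy with $0<\rho<1$, and let $c=10$. Then $AB<0$. Hence, in the limit of Theorem IV.1, the final heading estimate is perpendicular to the initial heading.

*Proof.* Since $\rho_2=\rho^2$, we have
$$\Xi=L^2+\frac{\sigma^2}{1-\rho^2},\qquad A=\frac{\rho^2\sigma^2}{1-\rho^2}>0.$$
The identity $(6+4\cos\theta)^2=44+48\cos\theta+8\cos2\theta$ gives $\varphi_1=6/11$ and $\varphi_2=1/11$. A Weibull law of shape at least $1$ has $\sigma\le m_1$. Therefore
$$B=\frac{L^2}{11}\Big(\frac{\sigma^2}{m_1^2}\cdot\frac{1-\rho}{1+\rho}-\frac{25}{11}\Big)<0.\qquad∎$$

The buffalo model of [1] has Weibull shape $1.35$, scale $4.66$, and $\rho=0.65$, so the corollary applies to it. The experiment in [1] used $c_j\equiv10$ and $N=100$, with no outage. We do not decide whether symmetry is optimal in that particular case.

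## Appendix

### A. Proof of Lemma III.3

We have $y_j=y_{j-1}+u_{j-1}\zeta_j$, where $\zeta_j=(v_j+\ell)e^{i\phi_j}-\ell$ has mean zero. Thus $y_j$ is a martingale with $y_0=0$, and Burkholder's inequality gives $\mathbb E|y_j|^4=O(j^2)$. Since $z_j=\bar u_j(y_{j-1}-\ell u_{j-1})$, the first claim follows.

For $k+l\le3$, put $\mu_{kl}(j)=\mathbb E[y_j^k\bar y_j^{\,l}u_j^{1-k+l}]$. By the binomial theorem, $\mu_{kl}(j)$ equals $\rho_{1-k+l}\,\mu_{kl}(j-1)$ plus a fixed linear combination of the $\mu_{k'l'}(j-1)$ with $k'+l'<k+l$.

The leading coefficient has modulus below $1$ unless $(k,l)$ is $(1,0)$ or $(2,1)$. Also $\mu_{10}=0$. So all these moments except $\mu_{21}$ decay geometrically. The recursions needed for $\mu_{21}$ are
$$\mu_{01}(j)=\rho_2\mu_{01}(j-1)+\ell(1-\rho_2)\rho^{j-1},$$
$$\mu_{21}(j)=\mu_{21}(j-1)+\mathbb E\zeta^2\,\mu_{01}(j-1)+\mathbb E[\zeta^2\bar\zeta]\,\rho^{j-1}.$$
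The first gives $\sum_j\mu_{01}(j)=\ell/(1-\rho)$. Hence $\mu_{21}(j)$ converges geometrically to
$$\frac{\ell\,\mathbb E\zeta^2+\mathbb E[\zeta^2\bar\zeta]}{1-\rho}=\frac{\rho\,\mathbb E(v+\ell)^3-2\ell\,\mathbb E(v+\ell)^2+\ell^3}{1-\rho}=\Lambda,$$
where we used $\mathbb E(v+\ell)=L$.

Finally, $\mathbb E[u_jz_j^k\bar z_j^{\,l}]$ also equals $\rho_{1-k+l}\,\mu_{kl}(j-1)$ plus a fixed combination of moments of lower degree. ∎

### B. Proofs of Lemmas III.6 and III.7

Put $\Sigma=\sum_{k\le N}v_k$, $h=N^{1/4}$, and $b'=b-N-Nh$. Since $\kappa Nh\to0$, we have $\bar F(b')\sim P$. Define the events
$$\mathbb D=\{\Sigma>b-N\},\qquad \mathbb B_j=\{v_k\le h\text{ for all }k\le N,\ k\ne j\},\qquad\mathbb A_j=\mathbb B_j\cap\{v_j>b/2\}.$$

**Lemma B.1.** The quantity $\mathbb E[(1+\Sigma)^2;\mathbb D\setminus\bigcup_j\mathbb A_j]$ is negligible, and $\mathbb E[(1+\Sigma)^2;\mathbb D]\le PN^{O(1)}$.

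*Proof.* On $\mathbb D$, the steps longer than $h$ add up to more than $b'$. If there is only one such step, then some $\mathbb A_j$ occurs. This case has probability at most $N\bar F(b')$.

Otherwise, let $v$ be the longest such step, and let $v_1',\dots,v_m'$ be the others. The inequality $(x+y)^a\le x^a+ay^a$, valid for $x\ge y>0$, gives
$$v^a>b'^a-a\sum_k v_k'^a.$$
The variables $(v_k/s)^a$ are standard exponential. A union bound therefore shows that this case has probability at most
$$N\bar F(b')\sum_{m\ge1}\Big(\frac{N\bar F(h)^{1-a}}{1-a}\Big)^m,$$
which is negligible.

On $\{\Sigma\le N^4\}$, the factor $(1+\Sigma)^2$ is polynomially bounded. The complement has probability at most $N\bar F(N^3)$, so its contribution is negligible by Cauchy–Schwarz. ∎

*Proof of Lemma III.6.* Rewrite (3) as
$$\mathcal G=\sum_{j=1}^N\mathbb Ed^2(x_j,\hat x_j)-\max_\tau\mathbb E\Pi_\tau,\qquad \Pi_j=\sum_{k\ge j}\mathbb E_jd^2(x_k,\hat x_k)-c_j'.\tag{12}$$
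Here $\Pi_{N+1}=0$. An optimal $\tau$ thus has $\Pi_\tau\ge0$ almost surely, and the maximum is unchanged if $\Pi$ is replaced by $\Pi^+$.

Let $J_k^0=O(N^2)$ be the analogue of $J_k$ when transmission is forbidden. The first sum in (12) equals
$$J_1^0+\sum_j|\hat p_j-\mathbb Ep_j|^2+2\sum_j\rho^j|\hat u_j-1|^2.$$

*Locations and continuation costs.* For optimal $\hat x$ and $\tau$, we have $\mathbb P(\tau\le N)\le J_1^0/c=O(N^{-3})$. Optimality also gives $\hat p_j=\mathbb E[p_j\mid\tau>j]$. By Cauchy–Schwarz,
$$|\hat p_j-\mathbb Ep_j|=O\big(\sqrt{N\,\mathbb P(\tau\le N)}\big).\tag{13}$$
In particular the $\hat p_j$ are bounded. For any headings and some constant $C$, it follows that
$$\Pi_j\le N(\Sigma+C)^2+CN^2-c,$$
which is negative outside $\mathbb D$. Hence $\mathbb P(\tau\le N)\le\mathbb P(\mathbb D)$.

Lemma B.1, (12) and (13) now give $\hat p_j=\mathbb Ep_j+O(N^{-\infty})$ and $J_1=J_1^0+O(N^{-\infty})$. The same argument applies to shorter horizons with the same $c$. So $J_k=J_k^0+O(N^{-\infty})$ uniformly in $k$.

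*An explicit payoff.* Keep the optimal locations fixed and let the headings vary. In $\Pi_j$, replace $\hat p_k$ by $\mathbb Ep_k$ and $J_{j+1}$ by $J^0_{j+1}$. This changes $\Pi_j^+$ by at most $(1+\Sigma)\mathbf 1_{\mathbb D}\,O(N^{-\infty})$, so it changes the maximum in (12) negligibly.

The conditional variances of the $p_k$ now cancel against those in $J_{j+1}^0$. With $n=N-j+1$, the payoff becomes
$$\Pi_j^0=\sum_{k=0}^{n-1}\Big(|y_j-\ell\rho^k(u_j-\rho^j)|^2+4\rho^k\Big)-4\langle u_j,U_j\rangle-c.\tag{14}$$

*The stopping rule.* On $\mathbb A_j$, we have $|p_k|\le Nh$ and hence $\Pi_k^0<0$ for $k<j$. For $k>j$, we have $|p_k|\le|p_j|+(k-j)h$ and $|p_j|\ge b/3$. Thus (14) gives
$$\frac{\Pi_k^0+c}{\Pi_j^0+c}\le\Big(1-\frac{k-j}N\Big)\Big(1+O\Big(\frac{(k-j)h}{b}\Big)\Big)\le1.$$
So $\max_k(\Pi_k^0)^+=(\Pi_j^0)^+$ on $\mathbb A_j$, and stopping at the first positive payoff collects this amount. The $\mathbb A_j$ are disjoint. By Lemma B.1, $\max_\tau\mathbb E\Pi^0_\tau$ therefore differs negligibly from $\sum_{j\le N}\Phi_j(U_j)$, where
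$$\Phi_j(U_j)=\mathbb E[(\Pi_j^0)^+;\mathbb A_j].$$

On $\mathbb A_j$, a positive payoff requires $v_j>b_j-N-Nh$. So $\Phi_j$ has Lipschitz constant at most $4\bar F(b_j-N-Nh)=O(P)$. For $j>K$ this bound is negligible, because $b_K^a-b^a$ has order $N^{a/2}$. This proves (7). ∎

*Proof of Lemma III.7.* For $j\ge j_0/2$ we have $\rho^j=O(N^{-\infty})$. By Lemma B.1, deleting $\rho^j$ from (14) changes $\Phi_j$ negligibly. Complete the square and use $\bar u_jy_j=v_j+z_j+\ell$. The payoff becomes
$$n|v_j+z_j+\ell_j|^2-\tilde c_j+t,\qquad t=-4\langle u_j,U\rangle,$$
with real constants $\ell_j=O(1)$ and $\tilde c_j=c+O(1)$.

The speed $v_j$ is independent of $(z_j,u_j,\mathbf 1_{\mathbb B_j})$, and $\mathbb P(\mathbb B_j)=1-O(N^{-\infty})$. On $\mathbb B_j$, the point $z_j$ lies in the disc $|z|\le Nh+\ell$, whose radius is $o(1/\kappa)$. For $z=X+iY$ in this disc and bounded $t$, the payoff is positive exactly when $v_j$ exceeds
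$$R(z,t)=\sqrt{(\tilde c_j-t)/n-Y^2}-X-\ell_j=b_j+O(1+|z|).$$
This threshold is larger than $b/2$.

For $j\le K$ we have $n\sim N$, $b_j\sim b$, and $\kappa_j:=as^{-a}b_j^{a-1}\sim\kappa$. Note also that $1/b=o(\kappa)$. Let $g(z,t)$ be the mean, over $v_j$, of the positive part of the payoff. Then
$$\partial_tg=\bar F(R),\qquad\partial_t^2g=\frac{P_j\kappa_j}{2nb_j}\big(1+O(\kappa(1+|z|))\big).$$

We have $\mathbb E|z_j|=O(\sqrt N)$ and $\mathbb Et^2=8|U|^2+O(|\rho_2|^j)$. Taylor's formula in $t$ therefore gives the quadratic term and the error term of (8). The linear term is $-4\langle\nu_j,U\rangle$, where
$$\nu_j=\mathbb E[u_j\bar F(R(z_j,0));\mathbb B_j].$$
This number is real by reflection symmetry.

It remains to evaluate $\nu_j$. On the disc, for $1\le k\le4$, the $k$th derivatives of $R(\cdot,0)$ are $O(b^{1-k})$, and $\bar F^{(k)}(R)\sim(-\kappa)^kP_j$. So the $k$th derivatives of $\bar F(R(\cdot,0))$ are $O(P_j\kappa^k)$. The cubic Taylor term of this function at $0$ is $P_j\kappa^3X^3/6$, up to coefficients of size $o(P_j\kappa^3)$. Its coefficient of $z^2\bar z$ is thus $(1+o(1))P_j\kappa^3/16$.

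Expand to third order. By Lemma III.3 and $\kappa K^2=O(N^{-a})$, the remainder contributes $O(P_j\kappa^4j^2)=o(P_j\kappa^3)$. Removing the restriction to $\mathbb B_j$ from the polynomial terms costs $P_j\,O(N^{-\infty})$. Lemma III.3 then gives
$$\nu_j=(1+o(1))P_j\kappa^3\Lambda/16,$$
which completes (8). ∎

### C. Proof of Lemma III.9

Throughout this proof $N$ and $\delta$ are fixed.

*Step 1: the location estimates tend to zero.* By (4), bounded convergence and induction on the horizon, $\mathbb EV_1$ is jointly continuous in $s\ge0$ and in the compactified estimates. At $s=0$, each $\mathbb E_jV_{j+1}$ is a constant. By (4), this constant is maximal only if all later location estimates vanish. Hence optimal location estimates tend to $0$ as $s\to0$.

From now on, write the locations as $sp_j$ and their estimates as $s\hat p_j$, and put $\epsilon=s^2$.

*Step 2: an exact expansion.* Write $u_j=\hat u_je^{i\psi_j}$, where the $\psi_j$ are independent and uniform. Put $g_j=4(\cos\psi_j-\cos\delta)$ and $I_j=\mathbf 1_{\{g_j>0\}}$. Then (4) reads $V_j=(g_j-\epsilon Z_j)^+$, where
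$$Z_j=|p_j-\hat p_j|^2+(G_{j+1}-\mathbb E_jV_{j+1})/\epsilon.$$
By (5), $Z_j\ge0$. Therefore
$$V_j=I_j(g_j-\epsilon Z_j)+I_j(\epsilon Z_j-g_j)^+.$$

Given $I_k=1$, the step $v_ku_k$ has mean $\mu\hat u_k$, and its variance does not depend on $\hat u_k$. Iterating the last identity thus gives
$$\mathbb E_jV_{j+1}=C_j-\epsilon Q_j+\mathcal R_j,\tag{15}$$
where $C_j$ depends on neither the state nor the estimates, and
$$Q_j=\sum_{k>j}q^{k-j}|p_j+\mu(S_k-S_j)-\hat p_k|^2,$$
$$\mathcal R_j=\sum_{k>j}\mathbb E_j\big[I_{j+1}\cdots I_k(\epsilon Z_k-g_k)^+\big]\ge0.$$

*Step 3: bounds.* We prove by backward induction that
$$\mathcal R_j=O(\epsilon^2)(1+Q_j^2),\qquad G_{j+1}=C_j+O(\epsilon^2).\tag{16}$$
Both statements are trivial for $j=N$. Suppose that they hold at all indices $k>j$. Then, for a constant $C$,
$$Z_k\le|p_k-\hat p_k|^2+Q_k+O(\epsilon)\le C(1+Q_j+v_{j+1}^2+\dots+v_k^2).\tag{17}$$
The last bound does not involve $\psi_k$, and $\mathbb P(0<g_k<t)=O(t)$. Since $m_4<\infty$, the first part of (16) follows.

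Choosing estimates with $Q_j=0$ in (15) shows that $G_{j+1}\ge C_j$. For estimates that are optimal from $x_j$, we therefore have
$$C_j\le G_{j+1}\le C_j-\epsilon Q_j+O(\epsilon^2)(1+Q_j^2).$$
Step 1, applied to the remaining horizon, gives $\epsilon Q_j\to0$. Hence $Q_j=O(\epsilon)$, and the second part of (16) follows. At $j=0$, this also shows that optimal estimates satisfy $\hat p_k-\mu S_k\to0$.

*Step 4: the second-order term.* Consider any estimates for which $\hat u$ converges and $\hat p_k-\mu S_k\to0$. By (15) and (16),
$$Z_j\to\lambda_j|p_j-\mu S_j|^2$$
locally uniformly in $p_j$.

Integrate $I_j(\epsilon Z_j-g_j)^+$ over $\psi_j$. Only neighborhoods of $\pm\delta$ contribute, and $g_j$ has slope of modulus $4\sin\delta$ at these points. Each contributes $\epsilon^2(Z_j^2+o(1))/(16\pi\sin\delta)$, with $Z_j$ evaluated there. Dominated convergence, justified by (17), gives
$$\mathbb EV_1=C_0-\epsilon Q_0+\frac{\epsilon^2}{8\pi\sin\delta}\big(F_\delta(\hat u)+o(1)\big).$$
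Now compare the optimal estimates, for which $Q_0\ge0$, with arbitrary headings and the corresponding locations $\hat p_k=\mu S_k$, for which $Q_0=0$. The lemma follows. ∎

### D. Proof of Proposition III.10

*(a)* If all $\hat u_j^2$ are equal, then $|T_j|=j$.

For $\alpha\le0$, a constant sequence is best among such sequences. Rotating its last entry by $\pi/3$ changes $H_N$ by $-(N-1)(3+\alpha)<0$.

For $\alpha>0$, an alternating sequence is best among them, and it has $S_2=0$. Rotating all entries after the second by $\pi/2$ preserves each $|S_j|$ and lowers $|T_j|$ for $j\ge3$.

*(b)* Put $z=e^{i\omega}$, $y(x)=x(4-x)$, $x_*=|z-1|^2$, and $y_*=y(x_*)=|z^2-1|^2$. Let $\mathsf A$ denote the average over $j$ with weights $(2N-2j+1)/N^2$.

Every complex number is a finite sum of unit vectors. Appending a pair $(u,-u)$ preserves $S$ and adds $2u^2$ to $T$. So some fixed initial segment has $S=1/(z-1)$ and $T=1/(z^2-1)$. Continuing it with $1,z,z^2,\dots$ keeps $|S_j|^2=1/x_*$ and $|T_j|^2=1/y_*$. Thus a minimizer satisfies
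$$N^{-2}H_N\le\alpha/x_*+1/y_*+o(1).\tag{18}$$
By Cauchy–Schwarz, it follows that $\sum_j(|S_j|+|T_j|)=O(N\sqrt{\log N})$.

Set $\hat u_{N+1}=\hat u_N$. Summation by parts in $1=\mathsf A\langle S_j-S_{j-1},\hat u_j\rangle$, and in its analogue for $T_j$, gives
$$\mathsf A\langle S_j,\hat u_{j+1}-\hat u_j\rangle\to-1,\qquad\mathsf A\langle T_j,\hat u_{j+1}^2-\hat u_j^2\rangle\to-1.$$
With $d_j=|\hat u_{j+1}-\hat u_j|^2$, we have $|\hat u_{j+1}^2-\hat u_j^2|^2=y(d_j)$. Consequently,
$$\begin{aligned}N^{-2}H_N={}&\alpha\,\mathsf A\Big|S_j+\frac{\hat u_{j+1}-\hat u_j}{x_*}\Big|^2+\mathsf A\Big|T_j+\frac{\hat u_{j+1}^2-\hat u_j^2}{y_*}\Big|^2\\&+\frac{2\alpha}{x_*}+\frac2{y_*}-\mathsf A\Big[\frac{\alpha d_j}{x_*^2}+\frac{y(d_j)}{y_*^2}\Big]+o(1).\end{aligned}$$

The last bracket is concave in $d_j$, and the equation for $\omega$ says that its derivative vanishes at $x_*$. So it is at most $\alpha/x_*+1/y_*$. By (18), the first average tends to zero.

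Consecutive expressions inside that average differ by $(\hat u_{j+1}-2\cos\omega\,\hat u_j+\hat u_{j-1})/x_*$. This proves (b) with $\mathsf A$ in place of the ordinary average. The summands in (b) are bounded, and the weights exceed $\eta/N$ for $j\le(1-\eta)N$. Since $\eta>0$ is arbitrary, (b) follows.

*(c)* For a probability measure $\nu$ on $\mathbb T$, put $a_k=\int u^k\,d\nu$ and $h(\nu)=|a_2|^2+\alpha|a_1|^2$. Rotate $\nu$ so that $a_1\ge0$. Then
$$|a_2|\ge2\int(\operatorname{Re}u)^2d\nu-1\ge2a_1^2-1.$$
Since $\alpha<0$,
$$h(\nu)\ge|a_2|^2+\tfrac\alpha2(1+|a_2|)\ge h_*:=\tfrac\alpha2-\tfrac{\alpha^2}{16}.$$
Equality requires that $\operatorname{Re}u$ be constant and that $a_2=-\alpha/4$. Since $a_1$ is real, it holds exactly for the measure in (c).

Let $\nu_j$ be the empirical distribution of the first $j$ headings. Alternating between $e^{\pm i\beta}$ gives $h(\nu_j)=h_*+O(1/j)$. So a minimizer satisfies
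$$\sum_j(2N-2j+1)j^2\big(h(\nu_j)-h_*\big)=O(N^3).$$
The weights with $j\ge N-N^{3/4}$ add up to order $N^{7/2}$. Hence $h(\nu_j)\to h_*$ for some such $j$, and then $h(\nu_N)\to h_*$. Weak compactness completes the proof. ∎

### E. Proof of Theorem IV.1

*Step 1: reduction to the last estimate.* Put $\Psi(\hat p,\hat u)=\mathbb E(c-d^2(x_N,(\hat p,\hat u)))^+$. The best cost with no transmission before $N$ is
$$J^\infty=\sum_{j<N}\min_{\hat x}\mathbb Ed^2(x_j,\hat x)+c-\max\Psi.$$
Fix $N$ and let $\min_{j<N}c_j\to\infty$. An optimal solution costs at most $J^\infty$, so $\mathbb P(\tau<N)\to0$. Its cost is at least
$$\sum_{j<N}\min_{\hat x}\mathbb E[d^2(x_j,\hat x);\tau\ge N]+c-\Psi(\hat x_N)-c\,\mathbb P(\tau<N).$$
The truncated first and second moments of $x_j$ converge to the full moments. Hence $\Psi(\hat x_N)\to\max\Psi$. It remains to study $\max_{\hat p}\Psi(\hat p,\hat u)$ for large $N$.

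*Step 2: Fourier representation.* Let $\psi(\xi,u)$ be the Fourier transform in $p$ of $(c-|p|^2-2|u-1|^2)^+$. With $r^2=(c-2|u-1|^2)^+$, it equals $4\pi r^2\mathsf J_2(r|\xi|)/|\xi|^2$, where $\mathsf J_2$ is the Bessel function. It is smooth, real and radial in $\xi$, and uniformly $O(|\xi|^{-5/2})$. Also $\psi(0,u)=\pi r^4/2$. Inversion gives
$$\Psi=\frac1{4\pi^2}\int e^{-i\langle\xi,\hat p\rangle}\chi_N(\xi)\,d\xi,\qquad\chi_N(\xi)=\mathbb E\big[e^{i\langle\xi,p_N\rangle}\psi(\xi,u_N/\hat u)\big].$$

On $C(\mathbb T)$, define
$$\mathcal K_\xi w(u)=\mathbb E\big[e^{i\langle\xi,vue^{i\phi}\rangle}w(ue^{i\phi})\big].$$
Then $\chi_N(\xi)=(\mathcal K_\xi^N\psi(\xi,\cdot/\hat u))(1)$. Integrate first over $v$. Since $v$ and $\phi$ have densities, we get $\sup_{|\xi|\ge r_0}\|\mathcal K_\xi\|<1$ for each $r_0>0$. Frequencies $|\xi|\ge r_0$ thus contribute an exponentially small amount to $\Psi$.

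The operator $\mathcal K_0$ is compact, with eigenvalues $\rho_k$. Its eigenvalue $1$ is simple, and the rest of its spectrum lies in a disc of radius below $1$. The map $\xi\mapsto\mathcal K_\xi$ is smooth in norm. The perturbation theorem for such a dominant eigenvalue [10] states that, for small $\xi$,
$$\mathcal K_\xi^Nw=\lambda(\xi)^N\nu_\xi(w)\,h_\xi+O(\vartheta^N\|w\|),\qquad\vartheta<1.\tag{19}$$
Here the eigenvalue $\lambda$, the eigenfunction $h_\xi$ and the functional $\nu_\xi$ are smooth in $\xi$. The error bound also holds for each fixed derivative. We normalize $h_\xi$ to have mean $1$.

Rotating $\xi$ conjugates $\mathcal K_\xi$ by a rotation, and negating $\xi$ takes its complex conjugate. So $\lambda$ is radial and real, and
$$\chi_N(\xi)=C\lambda(\xi)^Nf(\xi)\,g(\xi/\hat u)+O(\vartheta^N).\tag{20}$$
Here $f(\xi)=h_\xi(1)$ and $Cg(\xi)=\nu_\xi(\psi(\xi,\cdot))$, with $f(0)=g(0)=1$ and $C>0$. The moduli of $f$ and $g$ are even in $\xi$, and their arguments are odd. Since $\mathbb E|y_N|^2=N\,\mathbb E|\zeta|^2>0$, we also have
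$$\lambda(\xi)=1-\tfrac14\mathbb E|\zeta|^2\,|\xi|^2+O(|\xi|^4).$$

*Step 3: the quadratic terms of $f$ and $g$.* For $j\le l\le N$,
$$\mathbb E[u_j\bar u_N^k]=\rho_{1-k}^j\rho_k^{N-j},\qquad\mathbb E[u_ju_l\bar u_N^k]=\rho_{2-k}^j\rho_{1-k}^{l-j}\rho_k^{N-l}.$$
Summing geometric series gives the following limits as $N\to\infty$.

| | $k=0$ | $k=1$ | $k=2$ | other $k$ |
|---|---|---|---|---|
| $\mathbb E[p_N\bar u_N^k]$ | $\ell$ | $L$ | $0$ | $0$ |
| $\mathbb E[p_N^2\bar u_N^k]$ | $\rho_2\Xi$ | $2\ell L$ | $\Xi$ | $0$ |

The derivatives $\partial_{\bar\xi}$ and $\partial_{\bar\xi}^2$ of a smooth radial function vanish at $0$. So, by (19), the functionals $w\mapsto\mathbb E[p_Nw(u_N)]$ and $w\mapsto\mathbb E[p_N^2w(u_N)]$ are bounded uniformly in $N$. The table therefore determines their limits for every continuous $w$.

Let $\tilde{\mathbb E}$ be expectation reweighted in proportion to $\psi(0,u_N/\hat u)$. Then
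$$\tilde{\mathbb E}p_N\to\ell+\varphi_1L\hat u,\qquad\tilde{\mathbb E}p_N^2\to\rho_2\Xi+2\varphi_1\ell L\hat u+\varphi_2\Xi\hat u^2.$$
Consequently,
$$-4\,\partial_{\bar\xi}^2\log\chi_N(0)=\tilde{\mathbb E}p_N^2-(\tilde{\mathbb E}p_N)^2\to A+B\hat u^2.$$
This holds for every $\hat u$. Comparing with (20), we find real constants $k_f,k_g$ such that
$$|f|=1+k_f|\xi|^2-\tfrac A4\operatorname{Re}\xi^2+O(|\xi|^4),\qquad|g|=1+k_g|\xi|^2-\tfrac B4\operatorname{Re}\xi^2+O(|\xi|^4).\tag{21}$$

*Step 4: maximization.* Fix a small $r_0$. Let $\mathsf E$ be the mean under the density proportional to $\lambda^N$ on $\{|\xi|<r_0\}$. Then $\mathsf E|\xi|^k$ has order $N^{-k/2}$. For a constant $Z_N>0$ of order $1/N$, and up to an exponentially small error,
$$\frac{\Psi}{Z_N}=\mathsf E\Big[|f(\xi)||g(\xi/\hat u)|\cos\big(\arg f(\xi)+\arg g(\xi/\hat u)-\langle\xi,\hat p\rangle\big)\Big].$$
The cosine is at most $1$ for every $\hat p$. It equals $1-O(|\xi|^6)$ when $\hat p$ cancels the linear part of the odd phase. Hence
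$$\max_{\hat p}\Psi/Z_N=\mathsf E\big[|f(\xi)||g(\xi/\hat u)|\big]+O(N^{-3}).$$

By rotation invariance of $\mathsf E$, only the term $\mathsf E[(|f(\xi)|-1)(|g(\xi/\hat u)|-1)]$ depends on $\hat u$. From (21), uniformly in $\hat u$,
$$\max_{\hat p}\Psi/Z_N=\mathrm{const}_N+\frac{AB}{32}\,\mathsf E|\xi|^4\operatorname{Re}\hat u^2+O(N^{-3}).$$
The coefficient of $\operatorname{Re}\hat u^2$ has order $N^{-2}$. So, for each large $N$, the headings with $|\hat u^2-\operatorname{sign}(AB)|\ge\eta$ miss $\max\Psi$ by a positive margin. Step 1 excludes them once $C_N$ is large enough. ∎
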